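\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cbap}{\textsf{CBA\textsuperscript{+}}}
\newcommand{\rmp}{\textsf{RM\textsuperscript{+}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Conic Blackwell Algorithm: Linear Averaging from a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Grand-Cl\'ement and Kroer on the Conic Blackwell Algorithm$^+$ (\cbap): with uniform weights on the payoffs and linear weights on the decisions, its average regret is $O(\kappa L/\sqrt T)$. The proof expands one square, the squared distance from the aggregate payoff to a fixed point of the cone, and sums the result. The linear weights appear by themselves in the cross term. No polar cone, Moreau decomposition, summation by parts, or separate bound on the iterates is needed. We obtain the bound $2\kappa L/\sqrt T$, whose constant is sharp, and recover the rate of convergence for convex-concave saddle-point problems.
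\end{abstract}

\section{Introduction}

This paper concerns the saddle-point problem
\begin{equation}\label{eq:spp}
\min_{x\in\XX}\max_{y\in\YY}F(x,y).
\end{equation}
The sets $\XX\subset\R^n$ and $\YY\subset\R^m$ are nonempty, convex and compact, and $F$ is convex in $x$, concave in $y$, and subdifferentiable. Zero-sum games and distributionally robust learning are standard examples. Grand-Cl\'ement and Kroer~\cite{GK21} introduced \cbap{} to solve \eqref{eq:spp} without step sizes. Our aim is to simplify the proof of its guarantee.

\paragraph{Regret matching and linear averaging}
The model for \cbap{} is \rmp, a thresholded form of regret matching~\cite{HM00} on the simplex. Tammelin et al.~\cite{TBJB15} showed that \rmp{} keeps its rate when the decision of period $t$ receives weight $t$, although the algorithm weights all payoffs equally. This is called \emph{linear averaging}. Brown and Sandholm~\cite{BS19} extended the result to nondecreasing weights. The main theorem of \cite{GK21} is the corresponding statement for \cbap{} on any convex compact set, and the journal version~\cite{GK24} allows more general weights. The established argument has three parts. It compares each payoff with the increment of the aggregate payoff, sums these comparisons by parts, and bounds the aggregate by a second recursion.

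\paragraph{Mirror descent on a cone}
Another line of work views \rmp{} and \cbap{} as online gradient descent on a cone~\cite{FKS21,Fla21,CGK24,Kwon26,GKO26}; see also \cite[Appendix A]{GK21}. This gives a quick bound on the unweighted regret. For \rmp, it has also been used with decision weights that grow no faster than the payoff weights~\cite{Xu24}. Linear averaging is the opposite case. There, the usual gradient descent inequality stops telescoping once it is multiplied by the weights.

\paragraph{Our contributions}
We show that one recursion is enough. We follow the quantity $t^2\|u_t-z\|^2$, where $u_t$ is the aggregate payoff and $z$ is a fixed point of the cone that represents the competing decision. For $z=0$ this is the norm recursion that the earlier proofs already need. For $z\neq0$ the same expansion contains $t$ times the regret of period $t$, so the other two parts of those proofs can be deleted.

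The tools are classical. Expanding $t^2$ times a squared distance goes back to Blackwell~\cite{Bla56}, and tracking the distance to a competitor is the standard analysis of online gradient descent~\cite{Zin03}. Quadratically weighted distances are matched with linear averaging in \cite{LSB12}, for strongly convex minimization. Choosing the scale of the competitor at the end is done in \cite{Kwon26,GKO26}, and it amounts to the free choice of step size in \cite{FKS21}. What we add is the observation that this one recursion already contains the linearly weighted regret of \cbap, which we have not seen elsewhere. Appendix~\ref{app:comparison} gives a step-by-step comparison.

\section{Game setup and projections}

Throughout, $\|\cdot\|$ is the Euclidean norm.

\paragraph{Repeated game framework}
In period $t$, a player picks $x_t\in\XX$ and then sees a loss vector $f_t\in\R^n$, which may depend on $x_1,\dots,x_t$. The linearly weighted regret after $T$ periods is
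\[
R_T=\max_{x\in\XX}\sum_{t=1}^T t\,\ip{f_t}{x_t-x}.
\]
To solve \eqref{eq:spp}, two players pick $x_t\in\XX$ and $y_t\in\YY$ simultaneously. Their loss vectors are $f_t$ and $-g_t$, where $f_t$ is a subgradient of $F(\cdot,y_t)$ at $x_t$ and $g_t$ is a supergradient of $F(x_t,\cdot)$ at $y_t$.

\paragraph{The conic hull}
Put $\kappa=\max_{x\in\XX}\|x\|$. We assume $\kappa>0$, since otherwise $\XX=\{0\}$ and there is no regret. As in \cite{ABH11,GK21}, let
\[
\C=\{\alpha(\kappa,x)\;:\;\alpha\ge0,\ x\in\XX\}\subset\R^{n+1}.
\]
This cone is closed and convex, because its base is compact, convex and does not contain $0$. Let $\pi_\C(w)$ be the point of $\C$ nearest to $w$. The only inequality we need about it holds for every closed convex set:
\begin{equation}\label{eq:proj}
\|\pi_\C(w)-z\|\le\|w-z\|\qquad\text{for all } w\in\R^{n+1},\ z\in\C.
\end{equation}
Indeed, $p=\pi_\C(w)$ satisfies the optimality condition $\ip{w-p}{p-z}\ge0$, so that $\|w-z\|^2\ge\|w-p\|^2+\|p-z\|^2$.

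\section{Conic Blackwell Algorithm with linear averaging}

Algorithm~\ref{alg:cbap} is \cbap{} with uniform weights on the payoffs. Since $u_{t-1}\in\C$, the decision $x_t$ exists. It is unique unless $u_{t-1}=0$, in which case any point of $\XX$ may be played.

\begin{algorithm}[ht]
\caption{\cbap{} with uniform weights \cite{GK21}}\label{alg:cbap}
\begin{algorithmic}[1]
\State Set $u_0=0\in\R^{n+1}$.
\For{$t=1,2,\dots$}
\State Play $x_t\in\XX$ such that $u_{t-1}=\alpha_t(\kappa,x_t)$ for some $\alpha_t\ge0$.
\State Receive $f_t$ and form the payoff $v_t=\bigl(\ip{f_t}{x_t}/\kappa,\,-f_t\bigr)$.
\State Set $u_t=\pi_\C\bigl(\frac{t-1}{t}u_{t-1}+\frac1t v_t\bigr)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{GK21} omits the projection at $t=1$, although the text and the proof there use $u_t\in\C$ for all $t\geq1$. Appendix~\ref{app:init} covers that initialization as well.

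The following is \cite[Theorem 3.1]{GK21}, with an explicit constant.

\begin{theorem}\label{th:main}
Let $T\ge1$ and $L>0$, and suppose that $\|f_t\|\le L$ for all $t\le T$. Then Algorithm~\ref{alg:cbap} satisfies $R_T\le2\kappa L\,T^{3/2}$. In particular,
\[
\frac{\sum_{t=1}^T t\ip{f_t}{x_t}-\min_{x\in\XX}\sum_{t=1}^T t\ip{f_t}{x}}{T(T+1)}\le\frac{2\kappa L}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
Fix $x\in\XX$ and $\lambda>0$, and let $z=\lambda(\kappa,x)\in\C$. The definitions give
\begin{equation}\label{eq:products}
\ip{v_t}{z}=\lambda\ip{f_t}{x_t-x},\qquad
\ip{u_{t-1}}{v_t}=0,\qquad
\ip{u_{t-1}}{z}=\alpha_t\lambda\bigl(\kappa^2+\ip{x_t}{x}\bigr)\ge0.
\end{equation}
Apply \eqref{eq:proj} and expand the square:
\begin{equation}\label{eq:recursion}
\begin{aligned}
t^2\|u_t-z\|^2
&\le\|(t-1)(u_{t-1}-z)+(v_t-z)\|^2\\
&=(t-1)^2\|u_{t-1}-z\|^2+\|v_t\|^2+(2t-1)\|z\|^2-2t\ip{v_t}{z}\\
&\qquad+2(t-1)\ip{u_{t-1}}{v_t-z}.
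\end{aligned}
\end{equation}
The last term is nonpositive by \eqref{eq:products}. Drop it and sum over $t=1,\dots,T$. The squared distances telescope, and we get
\[
2\lambda\sum_{t=1}^T t\ip{f_t}{x_t-x}\;\le\;\sum_{t=1}^T\|v_t\|^2+T^2\|z\|^2\;\le\;2L^2T+2\lambda^2\kappa^2T^2,
\]
because $\|v_t\|^2\le2\|f_t\|^2$ and $\|z\|^2\le2\lambda^2\kappa^2$. Now take $\lambda=L/(\kappa\sqrt T)$.
\end{proof}

The number $\lambda$ occurs only in the proof, so the algorithm needs neither $L$ nor $T$. The same expansion handles general weights on payoffs and decisions (Appendix~\ref{app:weights}), and the constant $2$ cannot be lowered (Appendix~\ref{app:sharp}).

The guarantee for saddle points, \cite[Theorem 3.2]{GK21}, follows by the usual folk argument, which we include in Appendix~\ref{app:saddle}.

\begin{theorem}\label{th:saddle}
Suppose that both players run Algorithm~\ref{alg:cbap}, each on their own decision set, and that $\|f_t\|,\|g_t\|\le L$ for all $t\le T$. Let $\kappa$ now denote the largest norm of a point of $\XX$ or $\YY$, and put $(\bar x_T,\bar y_T)=\frac{2}{T(T+1)}\sum_{t=1}^T t\,(x_t,y_t)$. Then
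\[
\max_{y\in\YY}F(\bar x_T,y)-\min_{x\in\XX}F(x,\bar y_T)\le\frac{8\kappa L}{\sqrt T}.
\]
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{th:main} also applies to \rmp. Take $\XX$ to be the simplex, $\C=\R^n_+$, $u_{t-1}=\alpha_tx_t$, $v_t=\ip{f_t}{x_t}(1,\dots,1)-f_t$ and $z=\lambda x$. The first two relations in \eqref{eq:products} hold, and $\ip{u_{t-1}}{z}\ge0$. Optimizing over $\lambda$ gives $R_T\le T\bigl(\sum_{t\le T}\|v_t\|^2\bigr)^{1/2}$, which recovers the linear averaging rate of \cite{TBJB15}.
\end{remark}

\section{Conclusion}

Linear averaging for \cbap{} follows from Blackwell's recursion once it is centered at a point of the cone. Besides elementary norm bounds, the argument uses only the three inner products \eqref{eq:products} and the projection inequality \eqref{eq:proj}. Like the theorems of \cite{GK21}, ours concern simultaneous play. A natural next question is whether the analysis of alternation in \cite{GK24} can be shortened in the same way.

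\appendix

\section{Comparison to earlier proofs}\label{app:comparison}

Write $U_t=tu_t$, so that $U_t=\pi_\C(U_{t-1}+v_t)$, and let $\C^\circ$ be the polar cone of $\C$.

\paragraph{Blackwell approachability}
The proof in \cite[Appendix B]{GK21} rests on a six-part lemma about cones and on the proofs of two preliminary theorems. It works with the distance to $\C^\circ$ and with the order induced by $\C^\circ$. Part of this apparatus can be removed by taking inner products with $z$ from the start, as one does coordinatewise for \rmp. Even then, four steps remain.
\begin{enumerate}
\item By Moreau's decomposition, $U_{t-1}+v_t-U_t\in\C^\circ$. Hence $\ip{v_t}{z}\le\ip{U_t-U_{t-1}}{z}$.
\item Summation by parts gives $\sum_{t\le T}t\ip{v_t}{z}\le T\ip{U_T}{z}-\sum_{t<T}\ip{U_t}{z}$, and the last sum is nonnegative.
\item A second recursion, $\|U_t\|^2\le\|U_{t-1}\|^2+\|v_t\|^2$, bounds $\|U_T\|$.
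\item The Cauchy--Schwarz inequality joins the two estimates.
\end{enumerate}
Our proof is Step 3 with its center moved from $0$ to $tz$, followed by the choice of $\lambda$. Steps 1, 2 and 4 do not occur. The elementary relations \eqref{eq:products} are common to both proofs. The second is Blackwell's forcing condition, and the third is Statement 4 of \cite[Lemma B.1]{GK21}.

\paragraph{Mirror descent}
With $D_t=\|U_t-z\|^2$, the gradient descent viewpoint of \cite{FKS21,CGK24,Kwon26,GKO26} gives
\[
2\ip{v_t}{z}\le D_{t-1}-D_t+\|v_t\|^2.
\]
This telescopes for uniform weights. Multiplying by $t$ and summing by parts leaves the extra term $\sum_{t=0}^{T-1}D_t$ in the upper bound. Since $\C$ is unbounded, this term needs its own estimate, such as Step 3 above.

In this language, our potential $\|U_t-tz\|^2$ follows the moving competitor $tz$. Moving competitors are familiar from dynamic regret~\cite{Zin03,JC22}, where one pays for the inner product of the iterate with the displacement of the competitor. Here that term is $-2\ip{U_{t-1}}{z}\le0$, so it needs no estimate.

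\section{Proof of Theorem \ref{th:saddle}}\label{app:saddle}

Fix $x\in\XX$ and $y\in\YY$. Adding the subgradient and supergradient inequalities at $(x_t,y_t)$ gives
\[
F(x_t,y)-F(x,y_t)\le\ip{f_t}{x_t-x}+\ip{-g_t}{y_t-y}.
\]
By Jensen's inequality, and then Theorem~\ref{th:main} for each player,
\[
F(\bar x_T,y)-F(x,\bar y_T)\le\frac{2}{T(T+1)}\sum_{t=1}^T t\bigl(F(x_t,y)-F(x,y_t)\bigr)\le\frac{8\kappa L\,T^{3/2}}{T(T+1)}\le\frac{8\kappa L}{\sqrt T}.
\]
Maximizing over $x$ and $y$ finishes the proof. \qed

\section{Other weights, initialization and sharpness}

Nothing in this appendix is used in the proofs of Theorems~\ref{th:main} and~\ref{th:saddle}.

\subsection{The case of general weights}\label{app:weights}

Let $\omega_t>0$ be payoff weights, with $S_t=\omega_1+\dots+\omega_t$ and $S_0=0$. The update of \cbap{} becomes $u_t=\pi_\C\bigl((S_{t-1}u_{t-1}+\omega_tv_t)/S_t\bigr)$. The next statement recovers the rates of \cite[Theorem B.3]{GK21} and \cite[Theorem 3.3]{GK24}.

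\begin{proposition}
Let $\theta_t>0$ be decision weights such that $\rho_t=\theta_t/\omega_t$ is nondecreasing. Then, for every $x\in\XX$,
\[
\sum_{t=1}^T\theta_t\ip{f_t}{x_t-x}\le2\kappa\rho_T\Bigl(\sum_{t=1}^T\omega_t^2\|f_t\|^2\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $z=\lambda(\kappa,x)$ and $\rho_0=0$. Apply \eqref{eq:proj} with the point $(\rho_t/S_t)z\in\C$ and expand:
\begin{align*}
\|S_tu_t-\rho_tz\|^2
&\le\|S_{t-1}u_{t-1}+\omega_tv_t-\rho_tz\|^2\\
&=\|S_{t-1}u_{t-1}-\rho_{t-1}z\|^2+\omega_t^2\|v_t\|^2+(\rho_t^2-\rho_{t-1}^2)\|z\|^2-2\theta_t\ip{v_t}{z}\\
&\qquad+2S_{t-1}\ip{u_{t-1}}{\omega_tv_t-(\rho_t-\rho_{t-1})z}.
\end{align*}
The relations \eqref{eq:products} still hold, so the last term is nonpositive. Summing over $t$ gives
\[
\sum_{t=1}^T\theta_t\ip{f_t}{x_t-x}\le\frac1\lambda\sum_{t=1}^T\omega_t^2\|f_t\|^2+\lambda\kappa^2\rho_T^2.
\]
Take the infimum over $\lambda>0$.
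\end{proof}

\subsection{The case of an unprojected first payoff}\label{app:init}

Read literally, the pseudocode of \cite{GK21} sets $u_1=v_1$. Writing $u_1=(\tilde u,\hat u)\in\R\times\R^n$, it then plays $x_2=(\kappa/\tilde u)\hat u$, or a default point of $\XX$ if $\tilde u=0$. This $x_2$ may lie outside $\XX$.

Whenever $x_2\in\XX$, our proof applies. The inequality in \eqref{eq:recursion} is an equality at $t=1$, and the last term of \eqref{eq:recursion} is still nonpositive for $t\ne2$. At $t=2$, with our choice of $\lambda$, that term is at most $2\|v_1\|(\|v_2\|+\|z\|)\le8L^2$. Hence $R_T\le2\kappa L\sqrt T\,(T+2)$, and both theorems hold with the same rate.

If $x_2\notin\XX$ is allowed, no bound in terms of $\kappa$, $L$ and $T$ exists. Take $\XX=[-1,1]$, $x_1=\varepsilon\in(0,1)$, $f_1=1$, $f_2=-1$, and $f_t=0$ afterwards. Then $x_2=-1/\varepsilon$, and $R_T=1+\varepsilon+2/\varepsilon$ for all $T\ge2$. This is why Algorithm~\ref{alg:cbap} projects in every period.

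\subsection{Sharpness of the constant}\label{app:sharp}

\begin{proposition}
Let $\XX=[-1,1]$ and $x_1=-1$. For each $T$ there are losses $f_1,\dots,f_T\in\{-1,0,1\}$ such that Algorithm~\ref{alg:cbap} has $R_T\ge(2-o(1))T^{3/2}$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Write $tu_t=\frac12(p_t+q_t,\;p_t-q_t)$, so that $\C$ becomes the quadrant $p,q\ge0$. As long as the projection is inactive,
\[
(p_t,q_t)=(p_{t-1},q_{t-1})+f_t\,(x_t-1,\;x_t+1),\qquad x_{t+1}=\frac{p_t-q_t}{p_t+q_t}.
\]
Each coordinate moves by at most $2$. By the orthogonality in \eqref{eq:products}, a step with $|f_t|=1$ increases $p^2+q^2$ by $2(1+x_t^2)\in[2,4]$. Let $T$ be large and $N=T-\lceil2\sqrt T\rceil-1$.

Take $f_1=-1$. For $2\le t\le N$, take $f_t=1$ if $q_{t-1}<2$ and $f_t=-1$ otherwise. The first two states are $(2,0)$ and $(2,2)$. From then on $p^2+q^2\ge8$, so $q<2$ implies $p>2$. Thus a coordinate decreases only when it is at least $2$, the projection is inactive, and $q_t\le4$. This trajectory does not depend on $T$. Along it $p_t^2+q_t^2\ge2t$, so $x_t\to1$ and $p_N^2+q_N^2=(4-o(1))T$.

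For $t>N$, take $f_t=1$ if $p_{t-1}\ge2$ and $f_t=0$ otherwise. The projection is again inactive. Each step with $f_t=1$ increases $q-p$ by $2$, and $0\le p_t,q_t\le2\sqrt T$, so there are at most $2\sqrt T<T-N$ such steps. Hence $p_T<2$, and so $q_T=(2-o(1))\sqrt T$. Against $x=-1$, the regret of period $t$ is $f_t(x_t+1)=q_t-q_{t-1}$. Therefore
\[
R_T\ge Tq_T-\sum_{t<T}q_t\ge Tq_T-4N-2\sqrt T\,(T-N)=(2-o(1))T^{3/2}.\qedhere
\]
\end{proof}

\end{document}
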